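# Capacity Functions and the Minimax Label Complexity of Active Learning under Massart's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of labels needed for active learning of a VC-class under Massart's condition is studied in terms of the VC-dimension $V$ and the disagreement coefficient $\tau$. An adaptive algorithm replaces the term $V\log\tau$ in the bound of Koltchinskii (2010) by $V/\log\tau$. A second algorithm removes the iterated logarithm of the accuracy. Lower bounds show that the first result is minimax optimal up to numerical constants under a mild restriction on the parameters, and that the second is optimal in all the other parameters for every fixed $V$.

**Keywords:** active learning, excess risk, capacity function, disagreement coefficient, minimax bounds

## 1. Introduction

Consider binary classification with an instance $X\in S$ and a label $Y\in\{-1,1\}$. Write $P$ for their unknown joint law, $\Pi$ for the law of $X$, and $\eta(x):=\mathbb E(Y|X=x)$. Suppose that the Bayes classifier $g_*=\operatorname{sign}\eta$ belongs to a given class $\mathcal G$ of VC-dimension at most $V$, $V\ge1$. The **excess risk** of a classifier $g$ is
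$$\mathcal E(g):=\int_{\{g\ne g_*\}}|\eta|\,d\Pi\le d(g,g_*),\qquad d(g,g'):=\Pi(g\ne g').$$
**Massart's condition** with parameter $h\in(0,1]$ means that $|\eta|\ge h$. An **active learning** algorithm observes independent design points free of charge and pays for each label it requests. Given $\delta,\alpha\in(0,1/4]$, it has to reach excess risk $\delta$ with probability at least $1-\alpha$. Let $\nu(\delta)$ be the number of labels it uses.

Define the **disagreement sets**
$$D(u):=\{x:\ \exists g\in\mathcal G,\ d(g,g_*)\le u,\ g(x)\ne g_*(x)\}.$$
The ratio $\Pi(D(u))/u$ is Alexander's **capacity function**, and its supremum $\tau_0$ is the **disagreement coefficient**. Throughout, $\tau\ge2$ is any number such that
$$\Pi(D(u))\le\tau u,\qquad u\ge\delta. \tag{1}$$
For instance, one can take $\tau=\tau_0\vee2$.

Koltchinskii (2010, Theorem 9) analyzed an adaptive algorithm that estimates the level sets of the risk. Under Massart's condition his theorem gives (Corollary 12 there, with $\tau=\tau_0\vee 2$)
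$$\nu(\delta)\le C\frac{\tau\log(1/\delta)}{h^2}\Big[V\log\tau+\log\frac1\alpha+\log\log\frac1\delta+\log\log\frac1h\Big]. \tag{2}$$
Apart from its last term, this is to our knowledge still the best published bound in these parameters; see Hanneke (2014) and Wiener, Hanneke and El-Yaniv (2015). Raginsky and Rakhlin (2011) proved a lower bound of the order $h^{-2}[V\log\tau+\tau\log(1/\alpha)]$. Puchkin and Zhivotovskiy (2021) point out that gaps remain between the upper and lower bounds under Massart's condition.

Other results use different parameters. Zhang and Chaudhuri (2014) replace $\tau$ by a coefficient that is smaller for some problems. Hanneke and Yang (2015) give distribution-free bounds in terms of the star number, up to polylogarithmic factors. Hanneke (2025) removes $\tau$ from the leading term in agnostic learning, where that term is polynomial in $1/\delta$.

We prove (Theorem 9 below) that (2) can be replaced by
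$$\nu(\delta)\le C\frac{\tau\log(1/\delta)}{h^2}\min\Big\{\frac V{\log\tau}+\log\frac1\alpha+\log\log\frac1\delta,\ \ V^7\log\frac1\alpha\Big\}. \tag{3}$$
The first bound in the minimum, like (2), is attained without knowing $h$ or $\tau$. The algorithm for the second bound uses their values. For $\tau\ge256$, $h\le1/2$ and $\delta\le(h/\tau)^2$, we also prove (Theorem 11) that in the worst case every algorithm needs
$$c\,\frac{\tau\log(1/\delta)}{h^2}\Big[\frac V{\log\tau}+\log\frac1\alpha+\log\Big(V\wedge\log\frac1\delta\Big)\Big] \tag{4}$$
labels. Hence the first bound in (3) is optimal up to a numerical constant whenever $V/\alpha\ge\log(1/\delta)$. For each fixed $V$, the second is optimal jointly in $\tau,h,\delta,\alpha$. As a function of the number $n$ of labels, the excess risk decreases as $e^{-cn}$, while (2) gives $e^{-cn/\log n}$.

Our algorithms output a classifier from $\mathcal G$ and do not estimate the level sets of the risk. This is unavoidable: we show that for level set estimation (2) is optimal when $V$ is fixed. Only labels are counted, and no claim is made about computational cost.

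The first algorithm keeps one system of weights on the classifiers across all scales of accuracy. It combines the weighting used in noisy search (Burnashev and Zigangirov (1974), Nowak (2011)) with a trade-off from exact learning: if all well-balanced points are queried first, then each counterexample to the majority vote is very informative (Bshouty, Goldman, Hancock and Matar (1996); see also Hegedűs (1995)). The second algorithm allows errors and repairs them by backtracking, as in Feige, Raghavan, Peleg and Upfal (1994). Its cost is controlled by an induction on dimension, related to the use of shattered sets in Hanneke (2012). Repeated queries are simulated by a method of Kääriäinen (2006) and Hanneke and Yang (2015).

Section 2 introduces an auxiliary model with a finite design. Sections 3 and 4 study the two algorithms in that model. Section 5 returns to classification and proves (3) and (4). The letters $C,c$ denote positive numerical constants, and the usual measurability assumptions are in force.

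## 2. Noisy Queries: Preliminary Bounds

In Sections 2–4, the set $S$ is finite and $\Pi$ is known. Any point $x$ can be queried any number of times, and each answer $Y\in\{-1,1\}$ satisfies
$$\mathbb E\big(Yg_*(x)\,\big|\,\text{the past}\big)\ge h, \tag{5}$$
where $h=0$ is allowed. Put $\delta_k:=2^{-k}$, fix an integer $L\ge1$, and assume (1) with $\delta=\delta_L$. The total mass of a measure $\mu$ is denoted $|\mu|$.

We use two standard facts. The first is Ville's inequality: a nonnegative supermartingale ever exceeds $e^t$ times its initial value with probability at most $e^{-t}$.

The second is the **VC bound** (Talagrand (1994)). For $\varepsilon\le1/2$ and $t\ge1$, take an i.i.d. sample of size $m=\lceil C(V+t)/\varepsilon^2\rceil$. With probability at least $1-e^{-t}$, the empirical measure is within $\varepsilon$ of the true one, uniformly over a given class of sets of VC-dimension at most $V$. By Sauer's lemma, the number $N$ of traces of the class on this sample satisfies
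$$\log N\le V\log(em/V)\le C\big(V\log(1/\varepsilon)+t\big). \tag{6}$$

Labels will be checked by a truncated sequential test of Wald's type, with parameters $\lambda\in(0,1]$ and $\theta\ge2$. To **test** a label $y$ at $x$, query $x$ repeatedly and compute
$$W_i:=\lambda\sum_{j\le i}(yY_j-\lambda/2).$$
Accept as soon as $W_i\ge3$. Reject if this has not happened after $\lceil16(\log\theta+1)/\lambda^2\rceil$ queries. Let $T$ be the number of queries if the test accepts, and $T:=0$ otherwise.

**Proposition 1** *Conditionally on the past, the following hold.*

*(i) If $y\ne g_*(x)$, the test accepts with probability at most $1/20$.*

*(ii) If $y=g_*(x)$ and $\lambda\le h$, it rejects with probability at most $\theta^{-2}$.*

*(iii) If $\lambda\le h$, then $\mathbb E e^{\lambda^2T/8}\le e^2$.*

**Proof** We apply Hoeffding's bound $\mathbb Ee^{u(Y-\mathbb EY)}\le e^{u^2/2}$ conditionally. If $y\ne g_*(x)$, both $e^{W_i}$ and $e^{W_i/2+i\lambda^2/8}$ are supermartingales. The first gives (i), since $e^{-3}<1/20$. The second gives $\mathbb Ee^{\lambda^2T/8}\le1+e^{-3/2}$.

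If $y=g_*(x)$ and $\lambda\le h$, then $e^{-W_i/2+i\lambda^2/8}$ is a supermartingale. At the time $T_0$ when the test stops, $W_{T_0}\le4$. Hence $\mathbb Ee^{\lambda^2T_0/8}\le e^2$. This completes (iii), and Markov's inequality gives (ii). ■

## 3. Sequential Active Learning with Weights

Fix $\lambda\in(0,1]$ and $t\ge1$. Each $g\in\mathcal G$ has a weight $w(g)$, initially $1$. Let $f$ be the current weighted majority vote of $\mathcal G$. Let $q(x)\le1/2$ be the fraction of the weight carried by the minority $\{g:g(x)\ne f(x)\}$.

A **move** at $x$ tests the label $f(x)$. It then multiplies the weights of the minority by $1/2$ if the test accepts, and by $\sqrt\theta$ if it rejects. A **stage** takes as input a class $\mathcal H\subset\mathcal G$, a probability measure $Q$ and a number $\theta\ge2^{16}$.

**Algorithm 1** (one stage)

Set $n:=0$, $R:=0$. While $n<\theta(R+t)$, do the following.

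- If $q(x)>\theta^{-1/2}$ for some $x$, make a move at $x$ (a *splitting move*).
- Otherwise, increase $n$ by one, record $f_n:=f$, draw $x$ from $Q$ and make a move at $x$ (a *sampling move*). If its test rejects, increase $R$ by one.

Return $\{g\in\mathcal H:\ n^{-1}\sum_{i\le n}Q(g\ne f_i)\le2/\theta\}$.

For a large enough numerical constant $C_0$, define
$$\Gamma(\theta):=C_0\,\theta\Big(\frac{\log|\mathcal G|}{\log\theta}+Lt\Big).$$

**Proposition 2** *Run at most $L$ stages in succession without resetting the weights. Their inputs may depend on the past, subject to $\theta_1\le\theta_2\le\dots$.*

*(i) Any two classifiers returned by a stage differ on a set of $Q$-measure at most $4/\theta$. The probability that a given stage terminates and discards $g_*$ is at most $e^{-t}$.*

*(ii) If $\lambda\le h$, then with probability at least $1-2e^{-t}$ the following holds for all $k$. After each move of stage $k$, the number of queries made since the start of the first stage is at most $\Gamma(\theta_k)/\lambda^2$.*

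**Proof** The first claim of (i) is the triangle inequality. The second is an online-to-batch argument (cf. Littlestone (1989)). Let $e_i:=Q(f_i\ne g_*)$. The $i$-th sampling move ends in rejection with conditional probability at least $0.95e_i$. Since $0.95(1-e^{-1})\ge1/2$, the process $\exp\{\frac12\sum_{i\le n}e_i-R\}$ is a supermartingale. So, with probability at least $1-e^{-t}$, at termination
$$\sum_{i\le n}e_i\le2(R+t)\le2n/\theta.$$

To prove (ii), let $Z:=\sum_gw(g)/w(g_*)$. Always $Z\ge1$, and initially $Z=|\mathcal G|$. Consider one move, with $q=q(x)$ and $K:=\sqrt\theta$. It multiplies $Z$ by the following factor $r$.

| | test accepts | test rejects |
|---|---|---|
| $f(x)=g_*(x)$ | $1-q/2$ | $1+(K-1)q$ |
| $f(x)\ne g_*(x)$ | $2-q$ | $q+(1-q)/K$ |

In a splitting move, $1/K<q\le1/2$. By Proposition 1, the conditional mean of $r$ is at most $1-q/2+\theta^{-2}Kq\le1-q/4$ in the first row, and at most $0.1+1/2+1/K$ in the second. In both cases,
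$$\mathbb E\,r\le e^{-1/(4K)}.$$

In a sampling move, $q\le1/K$. Let $I$ indicate rejection. The conditional mean of $r\theta^{I/4}$ is at most $1+2\theta^{-7/4}$ in the first row, and at most $0.1+2\theta^{-1/4}\le1$ in the second. In both cases,
$$\mathbb E\,r\theta^{I/4}\le e^{1/\theta}.$$

Let $B_j$ count the splitting moves made so far in stage $j$, and let $n_j,R_j$ be the counters of that stage. We have shown that
$$Z\exp\Big\{\sum_j\Big(\frac{B_j}{4\sqrt{\theta_j}}+\frac{R_j\log\theta_j}4-\frac{n_j}{\theta_j}\Big)\Big\}$$
is a supermartingale. The stopping rule gives $n_j\le\theta_j(R_j+2t)$, and $\log\theta_j\ge8$. Thus, with probability at least $1-e^{-t}$, at all times
$$\sum_j\Big(\frac{B_j}{4\sqrt{\theta_j}}+\frac{R_j\log\theta_j}8\Big)\le\log|\mathcal G|+3Lt. \tag{7}$$

By Proposition 1(iii) and Ville's inequality, with probability at least $1-e^{-t}$, for every $i$ the accepting tests among the first $i$ moves use at most $8(2i+t)/\lambda^2$ queries. Stage $j$ has at most $B_j+R_j$ rejecting tests, each using at most $C\lambda^{-2}\log\theta_j$ queries. During stage $k$, the total is therefore at most
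$$\frac C{\lambda^2}\sum_{j\le k}\big[\theta_j(R_j+t)+B_j\log\theta_j\big].$$
Now apply (7), using that $\theta/\log\theta$ is increasing and that $\sqrt\theta\log\theta\le C\theta/\log\theta$. ■

Part (i) holds for every $\lambda$. This allows adaptation to $h$.

**Algorithm 2**

For $\lambda=1,1/2,\dots,\delta_L$, make the following *run*.

1. Set $w\equiv1$, $\hat{\mathcal G}_0:=\mathcal G$, $\theta_0:=2^{16}$.
2. For $k=1,\dots,L$:
   - let $\hat A_k$ be the set of points at which two classifiers of $\hat{\mathcal G}_{k-1}$ differ;
   - set $\theta_k:=\theta_{k-1}\vee4\Pi(\hat A_k)/\delta_k$;
   - let $\hat{\mathcal G}_k$ be the result of a stage with input $(\hat{\mathcal G}_{k-1},\Pi(\cdot|\hat A_k),\theta_k)$, or $\hat{\mathcal G}_k:=\hat{\mathcal G}_{k-1}$ if $\Pi(\hat A_k)=0$.
3. Output any $\hat g\in\hat{\mathcal G}_L$ and stop.

A run is abandoned if some $\hat{\mathcal G}_k$ is empty, or if after a move of stage $k$ it has used more than $\Gamma(\theta_k)/\lambda^2$ queries. If all runs are abandoned, there is no output.

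Since $\theta_k\le2^{16}\vee2^{L+2}$, the number of queries always has a nonrandom upper bound.

**Theorem 3** *Let $t:=\log((L+2)^2/\alpha)$. With probability at least $1-\alpha$, Algorithm 2 makes at most*
$$\frac{C\tau}{(h\vee\delta_L)^2}\Big[\frac{\log|\mathcal G|}{\log\tau}+Lt\Big]$$
*queries, it has an output if $h\ge\delta_L$, and any output satisfies $d(\hat g,g_*)\le\delta_L$.*

**Proof** Except with probability $L(L+1)e^{-t}$, no stage of any run discards $g_*$. By Proposition 2(i), $\hat{\mathcal G}_k$ has diameter at most $4\Pi(\hat A_k)/\theta_k\le\delta_k$. This proves the last claim.

It also gives $\hat A_k\subset D(\delta_{k-1})$, so $\theta_k\le\bar\theta:=2^{16}\vee8\tau$. A run with parameter $\lambda$ therefore makes at most $C\Gamma(\bar\theta)/\lambda^2$ queries. If $h\ge\delta_L$, the first run with $\lambda\le h$ has $\lambda>h/2$. By Proposition 2(ii), it is completed except with additional probability $2e^{-t}$. Summing the geometric series over the runs proves the bound. ■

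The next section uses the following consequence of Proposition 2.

**Corollary 4** *Let $h>0$ be known, let $\mu$ be a given measure on $S$, and let $t\ge1$. With at most $C|\mu|(V+t)/h^2$ queries, one can find $g\in\mathcal G$ such that $\mu(g\ne g_*)<1$ with probability at least $1-4e^{-t}$.*

**Proof** If $|\mu|<1$, no queries are needed. Otherwise, draw a sample from $\mu/|\mu|$ as in the VC bound, with $\varepsilon=1/(4|\mu|)$. Let $Q$ be its empirical measure. Run one stage on the traces of $\mathcal G$, with $\lambda=h$ and $\theta=2^{16}|\mu|$. Interrupt it if it exceeds the bound of Proposition 2(ii) for a single stage. By (6), the cost is as claimed.

With probability at least $1-4e^{-t}$, the stage returns a class containing the trace of $g_*$, and every $g$ whose trace is returned satisfies $\mu(g\ne g_*)\le|\mu|(4/\theta+\varepsilon)<1$. ■

## 4. Sequential Active Learning with Backtracking

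The term $\log L$ in Theorem 3 comes from requiring every stage to succeed. We now drop this requirement. The algorithm will build a measure of mass proportional to $\tau L$, on which one application of Corollary 4 solves the whole problem. In this section $h>0$ and $\tau$ are known. Put
$$\beta:=\frac1{8V},\qquad\zeta:=\frac1{2800V},\qquad a:=10V\log\frac1\zeta,\qquad A:=5V(2a+2).$$

To **read** a measure $\mu$ is to apply Corollary 4 with $t=\log(4/\zeta)$. A reading costs at most $CV|\mu|/h^2$ queries and fails with conditional probability at most $\zeta$. A successful reading agrees with $g_*$ everywhere on
$$M(\mu):=\{x:\mu\{x\}\ge1\}.$$

Call $\mu$ **sufficient** if every $g\in\mathcal G$ with $\mu(g\ne g_*)\le1$ satisfies $d(g,g_*)\le2\delta_L$. With $b:=2A+6$, define
$$\mu_*:=b\sum_{k=0}^{L-1}2^k\,\Pi|_{D(2\delta_k)},\qquad\text{so that}\quad|\mu_*|\le2b\tau L.$$
Set $\Phi(\mu):=+\infty$ if $\mu$ is sufficient, and $\Phi(\mu):=|\mu\wedge\mu_*|$ otherwise. The function $\Phi$ is nondecreasing. It is used only in the analysis.

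**Proposition 5** *Given $\mu$ and $g\in\mathcal G$, one can compute without queries a measure $\mathrm{Next}(\mu,g)$ of mass at most $1$ such that, if $\mu(g\ne g_*)\le A$, then*
$$\Phi(\mu+\mathrm{Next}(\mu,g))\ge\Phi(\mu)+1.$$

**Proof** Define $D_g(u)$ as $D(u)$, with $g$ in place of $g_*$. Let $\gamma_k:=b2^k\Pi|_{D_g(\delta_k)}$. Take the smallest $k\in\{0,\dots,L-1\}$ with $|(\gamma_k-\mu)_+|\ge1$, and let $\mathrm{Next}(\mu,g)$ be $(\gamma_k-\mu)_+$ normalized to mass $1$. If there is no such index, set $k:=L$ and $\mathrm{Next}(\mu,g):=0$.

Suppose that $g'\in\mathcal G$ and $d(g,g')\in(\delta_{i+1},\delta_i]$ for some $i<k$. Then
$$\mu(g\ne g')\ge\gamma_i(g\ne g')-1\ge b/2-1=A+2.$$
Hence every $g'$ with $\mu(g'\ne g_*)\le1$, including $g_*$, is within $\delta_k$ of $g$.

If $k=L$, this shows that $\mu$ is sufficient. If $k<L$, it gives $D_g(\delta_k)\subset D(2\delta_k)$. Then $\mu+\mathrm{Next}(\mu,g)\le\gamma_k\le\mu_*$ on the support of $\mathrm{Next}(\mu,g)$, and the claim follows. ■

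Reading all of $\mu$ before each call of Next would have quadratic cost. To avoid this, we use a dichotomy. Either new labels determine many old ones, which then need not be read again, or the new labels belong to a family of smaller dimension.

A **labeling** is a function from a subset of $S$ to $\{-1,1\}$, identified with its graph. A **family** is a set $\mathcal F$ of restrictions of classifiers from $\mathcal G$ that is closed under further restriction. For a nonempty set $\mathcal R\subset\mathcal F$ of labelings with a common domain, let $e(\mathcal R)$ count the unordered pairs that differ at exactly one point. Define
$$\operatorname{dens}(\mathcal F):=\max_{\mathcal R}e(\mathcal R)/|\mathcal R|,\qquad\operatorname{dens}(\emptyset):=-\infty.$$
The one-inclusion graph lemma of Haussler, Littlestone and Warmuth (1994) states that $e(\mathcal R)\le V|\mathcal R|$. Thus $\operatorname{dens}(\mathcal F)\le V$.

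For $\rho\in\mathcal F$, let $O(\rho)$ be the set of points $z$ outside its domain such that both extensions $\rho\cup\{(z,\pm1)\}$ belong to $\mathcal F$.

**Proposition 6** *Let $\pi$ be a measure with $|\pi|\le u$, where $u>0$. Then $\mathcal F':=\{\rho\in\mathcal F:\pi(O(\rho))\ge(1-\beta)u\}$ is a family, and $\operatorname{dens}(\mathcal F')\le\operatorname{dens}(\mathcal F)-1/4$.*

**Proof** Restricting $\rho$ enlarges $O(\rho)$, so $\mathcal F'$ is a family. Take a nonempty $\mathcal R\subset\mathcal F'$ with a common domain, and let $\mathcal R_z:=\{\rho\in\mathcal R:z\in O(\rho)\}$. If $z$ is drawn from $\pi/|\pi|$, each $\rho\in\mathcal R$ lies in $\mathcal R_z$ with probability at least $1-\beta$. So, for some $z$, the set $\mathcal R_z$ is nonempty and $e(\mathcal R_z)\ge(1-2\beta)e(\mathcal R)$.

Extend each member of $\mathcal R_z$ to $z$ in both ways. This gives $2|\mathcal R_z|$ members of $\mathcal F$ with $2e(\mathcal R_z)+|\mathcal R_z|$ adjacent pairs. Since $2\beta V=1/4$,
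$$\operatorname{dens}(\mathcal F)\ge(1-2\beta)\frac{e(\mathcal R)}{|\mathcal R|}+\frac12\ge\frac{e(\mathcal R)}{|\mathcal R|}+\frac14.\qquad■$$

The following recursive procedure takes a family $\mathcal F$, a previously collected measure $\mu_0$, a class $\mathcal H\subset\mathcal G$ and an integer $n\ge1$. It maintains a stack of **records** $(\mu,\pi,\sigma,f,s)$. Here $\mu$ is the newly collected measure, and $\pi\le\mu$ is the part that still has to be read. The labeling $\sigma$ has to be rechecked, the function $f:S\to\{-1,1\}$ holds inferred labels, and $s$ controls the mass of $\pi$. The **length** of a record, and of a step made while it is on top, is $\ell:=\lceil\beta\zeta s\rceil$.

**Algorithm 3** $\ \mathrm{Explore}(\mathcal F,\mu_0,\mathcal H,n)$

If $\mathcal F=\emptyset$, return the zero measure. Otherwise, start with the single record $(0,0,\emptyset,1,1)$. Make steps until the next one would take their total length above $n$. A step with top record $(\mu,\pi,\sigma,f,s)$ is as follows.

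1. Read $\pi$, obtaining $g$. If $g$ disagrees with $\sigma$, delete the top record and end the step.
2. Set
$$\mathcal H':=\{g'\in\mathcal H:\ \pi(g'\ne g)+(\mu-\pi)(g'\ne f)\le a+1\},$$
$$\mathcal F':=\{\rho\in\mathcal F:\ \pi(O(\rho))\ge3(1-\beta)s\}.$$
3. If $\ell=1$, set $\mu':=\mathrm{Next}(\mu_0+\mu,g')$ for any $g'\in\mathcal H'$, or $\mu':=0$ if $\mathcal H'$ is empty. If $\ell\ge2$, set $\mu':=\mathrm{Explore}(\mathcal F',\mu_0+\mu,\mathcal H',\ell)$.
4. Read $\mu'$, and let $\rho$ be the restriction of the result to $M(\mu')$. If $\sigma\cup\rho$ is not a labeling in $\mathcal F$, end the step.
5. Push the record
$$\big(\mu+\mu',\ \ \pi|_{O(\rho)}+\mu',\ \ \sigma|_{O(\rho)}\cup\rho,\ \ f',\ \ s'\big).$$
Here $s':=s+\ell$ if $\rho\in\mathcal F'$, and $s':=(1-\beta)s+\ell$ otherwise. For $z\notin O(\rho)$, $f'(z)$ is the unique $y$ with $\rho\cup\{(z,y)\}\in\mathcal F$, if there is one. At all other points, $f'=f$.

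After the last step, let $\bar\mu$ be the sum of the measures $\mu'$ from all steps. Draw $\lfloor|\bar\mu|/(5V)\rfloor$ independent points from $\bar\mu/|\bar\mu|$. Return $\bar\mu$ plus a unit mass at each drawn point.

Let $0\le j\le5V$. Call the input **$j$-correct** if $g_*\in\mathcal H$ and
$$\mu_0(g\ne g_*)\le(5V-j)(2a+2)\quad\text{for all }g\in\mathcal H.$$
The **deficit** $\Delta$ of the returned measure $\hat\mu$ is $0$ if $g_*|_{M(\hat\mu)}\notin\mathcal F$. Otherwise, it is the smallest $\Delta\in[0,n]$ such that
$$\Phi(\mu_0+\hat\mu)\ge\Phi(\mu_0)+n-\Delta.$$

**Proposition 7** *Suppose that $\operatorname{dens}(\mathcal F)<j/4$. Then Algorithm 3 makes at most $CjV^3n/h^2$ queries, and $|\hat\mu|\le(1+\frac1{5V})^jn\le3n$. If the input is $j$-correct, then $\mathbb E\Delta\le14j\zeta n$.*

**Proof** We use induction on $j$. All claims are trivial for $\mathcal F=\emptyset$, which covers $j=0$.

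*Sizes and cost.* Every record satisfies
$$s\ge1,\qquad|\pi|\le3s,\qquad\operatorname{dom}\sigma\subset M(\pi).$$
Indeed, suppose that this holds for the top record. By Proposition 6, $\operatorname{dens}(\mathcal F')<(j-1)/4$. Thus $|\mu'|\le(1+\frac1{5V})^{j-1}\ell\le3\ell$, and item 5 preserves the three properties. The bound on $|\hat\mu|$ follows.

The two measures read in a step have total mass at most $6\ell/(\beta\zeta)\le CV^2\ell$. This gives the bound on the number of queries. Also, $s'/s\in[1/2,2]$, so the lengths of adjacent records differ by a factor of at most $2$.

*Reduction to an event $G$.* Assume that the input is $j$-correct. Let $U$ be the union of the sets $M(\mu')$ over all steps, and define
$$Z:=\{z:\ g_*|_{U\cup\{z\}}\notin\mathcal F\},\qquad G:=\{g_*|_U\in\mathcal F,\ \bar\mu(Z)\le a\}.$$
If $g_*|_U\notin\mathcal F$, then $\Delta=0$, since $U\subset M(\hat\mu)$. If $\bar\mu(Z)>a$, at least $|\bar\mu|/(10V)$ points are drawn at the end. They all miss $Z$ with conditional probability at most $e^{-a/(10V)}=\zeta$, and if one of them falls in $Z$, then again $\Delta=0$. Therefore
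$$\mathbb E\,\Delta I_{G^c}\le\zeta n. \tag{8}$$
The argument from here to (9) is deterministic and takes place on $G$.

*Sound records.* Call a record *sound* if its labeling $\sigma$ agrees with $g_*$. We claim that the record below a sound record is sound. Suppose that $\sigma|_{O(\rho)}\cup\rho$ agrees with $g_*$, and let $z\in\operatorname{dom}\sigma\setminus O(\rho)$. Then $\rho\cup\{(z,\sigma(z))\}\in\mathcal F$ by item 4, and $\rho\cup\{(z,g_*(z))\}\in\mathcal F$ because $z\in U$. As $z\notin O(\rho)$, we get $\sigma(z)=g_*(z)$, which proves the claim.

Consequently, all the labelings $\rho$ used to build a sound record agree with $g_*$. Each point $z$ charged by $\mu-\pi$ lies outside $O(\rho)$ for one of them. If $z\notin Z$, then $\rho\cup\{(z,g_*(z))\}\in\mathcal F$ for each of them, and so $f(z)=g_*(z)$. Thus a sound record satisfies
$$(\mu-\pi)(f\ne g_*)\le\bar\mu(Z)\le a.$$

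Call a step *faulty* if the reading in item 1 or item 4 fails. A nonfaulty step at an unsound record deletes it. A nonfaulty step at a sound record pushes a sound record. In the latter case, $g_*\in\mathcal H'$ and $\mu(g'\ne g_*)\le2a+2$ for all $g'\in\mathcal H'$. So the input $(\mu_0+\mu,\mathcal H')$ is $(j-1)$-correct.

*Counting the steps.* Since $s\le n+1$, the unused part of the total length $n$ is at most $\beta\zeta(n+1)\le\zeta n$. Let $F$ be the total length of the faulty steps.

Each nonfaulty deletion removes a record pushed by a faulty step, so these deletions have total length at most $2F$. A record pushed by a nonfaulty step can be deleted only by a faulty step. So the nonfaulty pushes that are later undone also have total length at most $2F$. Call the remaining nonfaulty steps *lasting*. Their records lie in the final stack, and their total length is at least $n-\zeta n-5F$.

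Consider the lasting steps with $\ell\ge2$ and $\rho\notin\mathcal F'$. Each has $\ell\le2\zeta\beta s$ and $s'=s+\ell-\beta s$. Along the final stack, $s$ starts at $1$ and ends at $1$ or more, so the terms $\beta s$ of these steps sum to at most $n$. Their total length is therefore at most $2\zeta n$.

Let $\Delta_i$ be the deficit of the recursive call in step $i$ if there is one with $(j-1)$-correct input, and let $\Delta_i:=0$ otherwise. Every other lasting step $i$ satisfies
$$\Phi(\mu_0+\mu+\mu')\ge\Phi(\mu_0+\mu)+\ell-\Delta_i.$$
For $\ell=1$, this is Proposition 5. For $\ell\ge2$, it is the definition of the deficit, since $g_*|_{M(\mu')}=\rho\in\mathcal F'$. Summing along the final stack and using the monotonicity of $\Phi$, we obtain
$$\Delta I_G\le3\zeta n+5F+\sum_i\Delta_i. \tag{9}$$

The length of a step is determined before the step begins, and the lengths sum to at most $n$. Hence $\mathbb EF\le2\zeta n$. The induction hypothesis, applied conditionally, gives $\mathbb E\sum_i\Delta_i\le14(j-1)\zeta n$. Together with (8) and (9), this yields $\mathbb E\Delta\le14j\zeta n$. ■

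**Theorem 8** *If $h>0$ and $\tau$ are known, then $CV^7\tau Lh^{-2}\log(1/\alpha)$ queries suffice to find $\hat g\in\mathcal G$ such that $d(\hat g,g_*)\le6\delta_L$ with probability at least $1-\alpha$.*

**Proof** Let $\mathcal F$ consist of all restrictions of classifiers from $\mathcal G$, and put $n:=\lceil5b\tau L\rceil\le CV^3\tau L$. Compute $\hat\mu:=\mathrm{Explore}(\mathcal F,0,\mathcal G,n)$ and read it. Proposition 7 applies with $j=5V$. The cost is at most $CV^4n/h^2$, and $\mathbb E\Delta\le n/40$.

All restrictions of $g_*$ belong to $\mathcal F$. So, with probability at least $19/20$, we have $\Phi(\hat\mu)\ge n/2>|\mu_*|$, which forces $\hat\mu$ to be sufficient. The final reading is therefore within $2\delta_L$ of $g_*$ with probability at least $0.9$.

Repeat the procedure $\lceil C\log(1/\alpha)\rceil$ times. By Azuma's inequality, with probability at least $1-\alpha$ more than half of the results are within $2\delta_L$ of $g_*$. Choose a result that is within $4\delta_L$ of more than half of the results. It is within $6\delta_L$ of $g_*$. ■

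## 5. Label Complexity in Binary Classification

We return to the setting of the Introduction. The space $S$ is arbitrary, $\Pi$ is unknown, and each design point has only one label.

**Theorem 9** *Let $\delta,\alpha\in(0,1/4]$. Suppose that $g_*\in\mathcal G$ and that Massart's condition and (1) hold.*

*(i) There is an algorithm, depending on neither $h$ nor $\tau$, that with probability at least $1-\alpha$ outputs $\hat g\in\mathcal G$ with $\mathcal E(\hat g)\le\delta$ and satisfies*
$$\nu(\delta)\le C\frac{\tau\log(1/\delta)}{h^2}\Big[\frac V{\log\tau}+\log\frac1\alpha+\log\log\frac1\delta\Big].$$

*(ii) There is an algorithm, depending on $h$ and $\tau$, that has the same guarantee on $\hat g$ and satisfies*
$$\nu(\delta)\le CV^7\,\frac{\tau\log(1/\delta)}{h^2}\log\frac1\alpha.$$

**Proof** Draw unlabeled points $X_1,\dots,X_m$ as in the VC bound, with $\varepsilon=\delta/2$ and $t=\log(8/\alpha)$. With probability at least $1-\alpha/4$, their empirical measure $\Pi_m$ is within $\delta/2$ of $\Pi$ on all the sets $\{g\ne g_*\}$ and on all the nested sets $D(u)$.

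As the finite model, take the index set $\{1,\dots,m\}$ with the uniform measure and the traces of $\mathcal G$. Put $L:=\lceil\log_2(12/\delta)\rceil$. For $u\ge\delta_L\ge\delta/24$, the disagreement set of this model has measure at most
$$\Pi_m(D(u+\delta))\le\tau(u+\delta)+\delta/2\le31\tau u.$$
By (6), the logarithm of the number of traces is at most $C(V\log(1/\delta)+\log(1/\alpha))$. Every $g\in\mathcal G$ with $\Pi_m(g\ne g_*)\le6\delta_L$ satisfies $\mathcal E(g)\le\delta$.

It remains to simulate repeated queries. Let $T$ be a nonrandom bound on the number of queries of the finite-model algorithm, and put $\varepsilon':=\alpha/(8m(T+1))$. Draw a second unlabeled sample and choose one classifier for each trace on it. If this sample is large enough, the VC bound shows that, with probability at least $1-\alpha/8$, some chosen classifier $g'$ has $d(g',g_*)\le\varepsilon'$.

The chosen classifiers generate a finite partition of $S$. For each $i$, obtain fresh design points $X_{i,1},\dots,X_{i,T}$ in the cell of $X_i$ by rejection sampling. Given the second sample, each of the $m(T+1)$ points $X_i,X_{i,j}$ has marginal law $\Pi$. So, except with additional probability $\alpha/8$, we have $g'=g_*$ at all of them. Since $g'$ is constant on cells, it follows that $g_*(X_{i,j})=g_*(X_i)$ for all $i,j$.

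Answer the $j$-th query at $i$ by the label $Y_{i,j}$ of $X_{i,j}$. Conditionally on all the design points, the answers are independent and
$$\mathbb E\,Y_{i,j}\,g_*(X_i)=|\eta(X_{i,j})|\ge h.$$
This is (5).

Part (ii) now follows from Theorem 8, and part (i) from Theorem 3, both applied with $31\tau$ and $\alpha/4$. In part (i), if Algorithm 2 has no output, minimize the empirical risk on $C(V+\log(1/\alpha))/\delta^2$ fresh labeled examples. By the VC bound, this fails with probability at most $\alpha/4$. On the event of Theorem 3 it is needed only if $h<\delta_L$, and then its cost is within the stated bound. ■

We turn to lower bounds. Let $\Lambda=\Lambda(V,\tau,h,\delta,\alpha)$ be the smallest $n$ with the following property. For every class $\mathcal G$ of VC-dimension at most $V$, some algorithm using at most $n$ labels achieves excess risk at most $\delta$ with probability at least $1-\alpha$, for every $P$ with $g_*\in\mathcal G$, $|\eta|\ge h$ and $\tau_0\le\tau$. Its output need not belong to $\mathcal G$. Truncating the algorithms of Theorem 9 shows that $\Lambda$ is at most the right side of (3).

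The lower bounds hold even if $\Pi$ is known and any point can be queried repeatedly. We begin with a change of measure of the kind used by Feige et al. (1994) and by Raginsky and Rakhlin (2011).

**Proposition 10** *Among $s$ points, those in an unknown set $B$ give independent answers with law $P_1$, and the others give independent answers with law $P_0$. Let $\mathrm{KL}(P_0\|P_1)\le\kappa$, $1\le v\le s/2$ and $\alpha\le1/4$. If an algorithm with at most $n$ queries identifies $B$ with probability at least $1-\alpha$ whenever $|B|\in\{v-1,v\}$, then $n\ge s\log(v/\alpha)/(8\kappa)$.*

**Proof** For $|B|=v-1$ and $x\notin B$, let $p_{B,x}$ be the probability of the output $B$ when the true set is $B\cup\{x\}$. Let $N_x$ be the number of queries at $x$. The chain rule and the data processing inequality give
$$\kappa\,\mathbb E_BN_x\ge\tfrac34\log(1/p_{B,x})-\log2.$$
Each set of size $v$ arises from $v$ pairs $(B,x)$, and these correspond to disjoint error events. So the average of $p_{B,x}$ over all pairs is at most $\alpha/v$. Averaging and using Jensen's inequality, we get
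$$2\kappa n/s\ge\tfrac34\log(v/\alpha)-\log2\ge\tfrac14\log(v/\alpha).\qquad■$$

**Theorem 11** *Let $V\ge1$, $\tau\ge256$, $h\le1/2$, $\alpha\le1/4$ and $\delta\le(h/\tau)^2$. Then*
$$\Lambda\ge c\,\frac{\tau\log(1/\delta)}{h^2}\Big[\frac V{\log\tau}+\log\frac1\alpha+\log\Big(V\wedge\log\frac1\delta\Big)\Big].$$

**Proof** We use two constructions. In both, $\eta=hg_*$, and the unassigned mass is placed at an extra point where all classifiers equal $-1$. The divergence between the label laws with means $\pm h$ is $h\log\frac{1+h}{1-h}\le3h^2$.

*The last two terms.* Let $m:=\lfloor\tau/2\rfloor$ and $J:=\lfloor\frac12\log_2(1/\delta)\rfloor$. For each $j=1,\dots,J$, take $m$ points of mass $2^{-j}/m$. Let $\mathcal G$ consist of the classifiers that are positive on at most $V$ of these $s=mJ$ points.

For every target, $D(u)$ contains only those of the $s$ points whose mass is at most $u$. Hence $\Pi(D(u))\le2mu$ and $\tau_0\le\tau$. Since $h2^{-J}/m\ge2\delta$, a classifier with excess risk at most $\delta$ is correct at all $s$ points. Proposition 10 with $v=V\wedge\lfloor s/2\rfloor$ gives the last two terms.

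*The first term: the class.* Let $m\ge64$ be the power of two in $(\tau/8,\tau/4]$. Let $r:=1$ if $V<4$, and $r:=4\lfloor V/4\rfloor$ otherwise. Put $k:=\lceil r/4\rceil$. There is a linear code $\mathcal C\subset\mathbb F_m^r$ with minimum distance at least $r/4$ such that any $k$ coordinates of a uniform codeword are independent and uniform.

For $r=1$, take $\mathcal C=\mathbb F_m$. Otherwise, use the Gilbert–Varshamov argument with a random subspace of dimension $r/2$. It or its dual contains a nonzero vector of weight at most $k$ with probability at most $2\cdot2^rm^{r/4}m^{-r/2}<1$. The absence of such vectors in the dual gives the independence.

Let $J:=\lceil\log(1/\delta)/(4\log\tau)\rceil$. The design points are the pairs $(i,w)$, where $i\le r$ and $w$ is a word over $\mathbb F_m$ of length $1\le|w|\le J$. The mass of $(i,w)$ is $(2m)^{-|w|}/r$. For $\xi=(\xi_1,\dots,\xi_J)\in\mathcal C^J$, let $g_\xi(i,w)=1$ exactly when $w$ is a prefix of $\xi_1(i)\dots\xi_J(i)$. No two points with the same $i$ are shattered, so the VC-dimension is at most $r\le V$.

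If $\xi$ and $\xi'$ first differ at index $j$, then $d(g_\xi,g_{\xi'})\ge(2m)^{-j}/2$. The classifiers that share $\xi_1,\dots,\xi_{j-1}$ disagree only on a set of mass at most
$$\sum_{l\ge j}m^{l-j+1}(2m)^{-l}\le2m(2m)^{-j}.$$
These two facts give $\tau_0\le4m\le\tau$ for every target. Moreover,
$$h(2m)^{-J}\ge(h/\tau)\delta^{1/4}\ge\delta^{3/4}>4\delta.$$
So a classifier with excess risk at most $\delta$ determines $\xi$.

*Reduction to one index.* Let $\xi$ be uniform, and suppose that an algorithm with $n$ queries finds it with probability at least $3/4$. Let $N_j$ count the queries $(i,w)$ with $|w|\ge j$ for which $w$ differs from the true prefix in position $j$ and nowhere else. Since $\sum_jN_j\le n$, we can fix $j$ with $\mathbb EN_j\le n/J$.

Reveal all $\xi_l$ with $l\ne j$. The law of an answer now depends on $\xi_j$ only if $|w|\ge j$ and $w$ is correct in all other positions. Such a query amounts to a query of the pair $(i,w_j)$. Call a pair $(i,y)$ *positive* if $\xi_j(i)=y$, and *negative* otherwise. The answers have mean $h$ at positive pairs and $-h$ at negative pairs, and $N_j$ counts the queries of negative pairs.

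*Removing the noise.* Put $\varepsilon:=2^{-11}$, $c_1:=2^{-23}$ and $n_0:=\lfloor c_1/h^2\rfloor$. By Pinsker's inequality, the two possible laws of the first $n_0$ answers at a pair are within $\varepsilon$ in total variation. They can therefore be written as $(1-\varepsilon)R_0+\varepsilon R_\pm$.

Mark each pair independently with probability $\varepsilon$. Generate its first $n_0$ answers from $R_0$ if it is unmarked, and from $R_\pm$ if it is marked. To simulate the algorithm, we need to *open* a pair, that is, look up its sign, only if it is marked or is queried more than $n_0$ times. Let $N$ be the number of negative pairs opened, and put $M:=km/64$. Then
$$\mathbb EN\le\varepsilon rm+\frac{\mathbb EN_j}{n_0+1}\le\frac M8+\frac{nh^2}{c_1J}. \tag{10}$$

At the end, also open the pairs of the proposed codeword. If the algorithm succeeds and $N\le M$, then $k$ positive pairs have been opened with at most $M$ negative ones before them.

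Fix all the randomness other than $\xi_j$. There are $\binom{M+k}k$ sequences of signs that end with the $k$-th positive sign and have at most $M$ negative signs. Each sequence determines $k$ distinct pairs that must be positive. By the choice of the code, this has probability at most $m^{-k}$. Hence
$$\mathbb P\{\text{success},\ N\le M\}\le\binom{M+k}km^{-k}\le(e/32)^k<1/8.$$
It follows that $\mathbb P\{N>M\}\ge5/8$. By (10),
$$n\ge\frac{c_1JM}{2h^2}\ge c\,\frac{V\tau\log(1/\delta)}{h^2\log\tau}.$$
The larger of the bounds from the two constructions is at least half their sum. ■

Comparing Theorems 9 and 11 gives the minimax rates.

**Corollary 12** *Under the assumptions of Theorem 11, the following hold.*

*(i) If $V/\alpha\ge\log(1/\delta)$ or $V\ge\log\tau\cdot\log\log(1/\delta)$, then, up to numerical constants,*
$$\Lambda\asymp\frac{\tau\log(1/\delta)}{h^2}\Big[\frac V{\log\tau}+\log\frac1\alpha+\log\log\frac1\delta\Big].$$

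*(ii) In all cases, up to constants depending only on $V$,*
$$\Lambda\asymp\frac{\tau}{h^2}\log\frac1\delta\,\log\frac1\alpha.$$

**Remark.** Outside the range in (i), we do not determine the exact dependence on $V$. There the upper and lower bounds differ by a factor of at most $C\min\{V^7,\log\log(1/\delta)\}$.

**Remark.** The algorithm of Koltchinskii (2010) also produces classes satisfying
$$\{g\in\mathcal G:\mathcal E(g)\le\delta_k\}\subset\hat{\mathcal G}_k\subset\{g\in\mathcal G:\mathcal E(g)\le8\delta_k\},\qquad\delta_k\ge\delta.$$
No method with this additional property can satisfy (3). To see this, take the first construction in Theorem 11 with $V=1$ and $h\le1/32$. Let $g_*\equiv-1$, and let $\eta(x)\in\{-h,-16h\}$ be arbitrary at each of the $s$ points.

For a point $x$, choose $k$ with $\delta_k/2<h\Pi\{x\}\le\delta_k$. The classifier that is positive only at $x$ belongs to $\hat{\mathcal G}_k$ exactly when $\eta(x)=-h$. So the classes $\hat{\mathcal G}_k$ determine $\eta$ at all $s$ points. By Proposition 10 with $v=\lfloor s/2\rfloor$ and $\kappa=Ch^2$, producing them with probability at least $1-\alpha$ requires
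$$c\,\frac{\tau\log(1/\delta)}{h^2}\Big[\log\tau+\log\frac1\alpha+\log\log\frac1\delta\Big]$$
labels. For fixed $V$, this is the order of (2). Estimating all the level sets of the risk is thus strictly more expensive than learning a classifier.
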